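\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Analysis of Adaptive Submodular Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive submodular meta-learning, $l$ items are fixed before the task is known, and $k-l$ more are chosen adaptively once it arrives. Tang and Yuan proved that a two-phase greedy policy obtains half of the optimal utility when every task is adaptive monotone and adaptive submodular. Their proof bounds the two phases separately and then controls the interaction between them. We give a self-contained proof that consists of one inequality summed over all $k$ rounds. It treats the task as a random variable and compares the two policies round by round, in expectation. The same viewpoint shortens the proof of their $1/32$ guarantee for the non-monotone case.
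\end{abstract}

\section{Introduction}
Meta-learning uses past tasks to prepare a solution that is cheap to adapt to a new task. In the discrete model of \citet{adibi2020}, one prepares a set of $l$ items and later completes it to a set of $k$ items. \citet{tang2020} introduced the adaptive version, in which selecting an item reveals its random state. Their main theorem says that acting greedily in both phases gives a $1/2$ approximation for monotone tasks.

The apparent obstacle is that the two phases use different information. Learning the task can raise the marginal utility of an item, so the training objective is not adaptive submodular. Moreover, the first $l$ choices need not be greedy for the task that actually arrives. Tang and Yuan therefore insert the optimal initial set between the two greedy phases. This splits the combined utility of the greedy and optimal policies into four terms, which they bound with three lemmas.

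We observe that this decomposition can be dropped. The analysis may condition on the task and on the states of all selected items from the first round, even though the policy does not use them yet. Diminishing returns then holds in every round. The greedy item may no longer have the largest marginal utility, but it only has to beat the optimal policy's item \emph{of the same round, in expectation}. It does so in the first $l$ rounds because the optimal policy must also fix those items in advance. This gives two results.

\begin{itemize}
\item We prove the main theorem of \citet[Theorem 1]{tang2020} by summing a single inequality, (\ref{eq:round}) below. The policy, hypotheses, benchmark and constant are unchanged. The only preparation is a standard identity for the expected gain of a round, which we also prove.
\item We prove their second main theorem, for non-monotone tasks, along the same lines. Here the comparison is averaged over the rounds of each phase.
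\end{itemize}

\section{Related Work}
Charging each optimal item to a greedy item is the classical route to a ratio of $1/2$, and goes back to \citet{fisher1978}. Adaptive versions for matroid constraints are due to \citet{asadpour2016} and \citet{golovin2011matroid}. The shape of (\ref{eq:round}) comes from these arguments, and in particular from the analysis of the locally greedy policy in \citet{tang2021}. There the greedy choice is best among the allowed items given all earlier states. That property fails in our first phase (Remark~\ref{rem:example}). In a different, online model, \citet{udwani2024} studies a greedy algorithm that ignores the realized outcomes.

For deterministic states, the ratio $1/2$ for two-phase greedy is Proposition 1 of \citet{adibi2020}. For the adaptive model, the only earlier proof we know is that of \citet{tang2020}, and it is the closest work to ours. Their Lemma 1 already matches the two policies round by round for $t>l$, one task at a time. Our contribution is that, with a random task, this matching also covers $t\le l$. The monotone case then needs neither their Lemma 2, which controls the interaction between the phases, nor their Lemma 3, which passes to the averaged set function and invokes the analysis of \citet{fisher1978}.

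The non-monotone guarantee is Theorem 2 of \citet{tang2020}; see also \citet{tangyuan2021}. The policy builds on the random greedy algorithm of \citet{buchbinder2014} and its adaptive version by \citet{gotovos2015}. Our Lemma~\ref{lem:loss} and its argument are due to \citet[Lemma 1]{tang2021}. None of these results is assumed below.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and $X+e=X\cup\{e\}$.

\subsection{Items, States and Tasks}
Let $E$ be a finite set of items and $O$ a set of states. A random \emph{realization} $\Phi:E\to O$ has a known discrete distribution $p$, with arbitrary correlations. A \emph{partial realization} $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of $E$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. The restriction of $\Phi$ to $X$ is $\Phi|_X$.

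Each task $i$ in a training set $M$ of size $m$ has a utility function $f^i:2^E\times O^E\to\mathbb{R}_{\ge0}$ with finite expectations. For a fixed set $X$, put
\[
F(X)=\frac1m\sum_{i\in M}\Ex[f^i(X,\Phi)],\qquad F(e\mid X)=F(X+e)-F(X).
\]

\subsection{Policies and Problem Statement}
A \emph{policy} selects one item per round and observes its state. Its choice may depend on the task, on its earlier observations and on an independent random seed. Selecting an item again uses up a round and has no other effect. The value $f_{avg}(\pi)$ is the expected utility of the set selected by $\pi$, averaged over $M$. The \emph{concatenation} $\pi@\pi'$ executes $\pi$ and then executes $\pi'$ from scratch, on the same task and realization.

Fix $0<l<k$. A policy is \emph{feasible} if it runs for at most $k$ rounds and begins with $l$ fixed items, which depend on neither the task nor the realization. The problem is to maximize $f_{avg}$ over feasible policies. Let $\pi^o$ be an optimal policy, let $b_1,\dots,b_k$ be its selections, and put $B_t=\{b_1,\dots,b_t\}$. If $\pi^o$ stops early, we let it repeat its last item. By feasibility, $b_1,\dots,b_l$ are constants.

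\subsection{Adaptive Submodularity and Monotonicity}
\begin{definition}[\citealp{golovin2011}]
Let
\[
\Delta_i(e\mid\psi)=\Ex\big[f^i(\mathrm{dom}(\psi)+e,\Phi)-f^i(\mathrm{dom}(\psi),\Phi)\;\big|\;\Phi\sim\psi\big].
\]
The function $f^i$ is \emph{adaptive submodular} if $\Delta_i(e\mid\psi')\le\Delta_i(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is \emph{adaptive monotone} if $\Delta_i(e\mid\psi)\ge0$ for all $e$ and $\psi$.
\end{definition}

Throughout, every $f^i$ is adaptive submodular. Draw a task $I$ uniformly from $M$, independently of $\Phi$, and run all policies on the same pair $(I,\Phi)$. For a set $X$ and an item $e$, both possibly random, define
\[
V(X)=\Ex[f^I(X,\Phi)],\qquad \delta(e\mid X)=\Delta_I\big(e\;\big|\;\Phi|_X\big).
\]
Thus $V(X)$ is a number and $\delta(e\mid X)$ is a random variable. If $X$ is the output of $\pi$, then $V(X)=f_{avg}(\pi)$. For $X\subseteq Y$ we have
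\begin{equation}\label{eq:dr}
\delta(e\mid Y)\le\delta(e\mid X)\qquad\text{if } e\notin Y\setminus X\ \text{ or }\ \delta(e\mid X)\ge0 .
\end{equation}
For $e\notin Y$ this is adaptive submodularity. For $e\in Y$ the left side is zero and the right side is non-negative. In the monotone case, (\ref{eq:dr}) applies to every $e$.

\section{Two-phase Greedy Policy for Monotone Case}
The policy $\pi^g$ of \citet{tang2020} selects items $a_1,\dots,a_k$ as follows, where $A_t=\{a_1,\dots,a_t\}$ and ties are broken arbitrarily.
\begin{itemize}
\item \textbf{Initialization phase} ($t\le l$): $a_t$ maximizes $F(e\mid A_{t-1})$ over $e\in E$. These items are computed in advance, so they are constants.
\item \textbf{Execution phase} ($t>l$): $a_t$ maximizes $\delta(e\mid A_{t-1})$ over $e\in E$.
\end{itemize}

We first record the standard identity for the gain of one round; compare equation (8) of \citet{golovin2011matroid}. It uses neither submodularity nor monotonicity.

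\begin{lemma}\label{lem:gain}
Let $X$ be the set that a policy, feasible or not, has selected after a fixed number of rounds, and let $e$ be its next item. Then
\[
V(X+e)-V(X)=\Ex\,\delta(e\mid X).
\]
In particular, $F(e\mid X)=\Ex\,\delta(e\mid X)$ when $X$ and $e$ are constant.
\end{lemma}

\begin{proof}
Fix the seed and the task $I=i$, and let $\psi$ be a possible value of $\Phi|_X$. A run that produces $\psi$ sees only the states in $\psi$ before choosing $e$. Every realization that extends $\psi$ therefore leads to the same $X$ and $e$, so the events $\{\Phi|_X=\psi\}$ and $\{\Phi\sim\psi\}$ coincide. Given this event, the mean of $f^i(X+e,\Phi)-f^i(X,\Phi)$ is $\Delta_i(e\mid\psi)$ by definition. Now average over $\psi$, the task and the seed.
\end{proof}

\begin{theorem}\label{thm:main}
If every $f^i$ is adaptive monotone and adaptive submodular, then $f_{avg}(\pi^g)\ge\frac12 f_{avg}(\pi^o)$.
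\end{theorem}

\begin{proof}
For every round $t\in[k]$,
\begin{equation}\label{eq:round}
\begin{aligned}
V(A_k\cup B_t)-V(A_k\cup B_{t-1})
&=\Ex\,\delta(b_t\mid A_k\cup B_{t-1})\\
&\le\Ex\,\delta(b_t\mid A_{t-1})\\
&\le\Ex\,\delta(a_t\mid A_{t-1})=V(A_t)-V(A_{t-1}).
\end{aligned}
\end{equation}
The equalities are Lemma~\ref{lem:gain} for $\pi^g@\pi^o$, and the first inequality is (\ref{eq:dr}). The second inequality is the greedy rule. For $t>l$ it holds before taking expectations. For $t\le l$, all of $a_t$, $b_t$ and $A_{t-1}$ are constants, so it reads $F(b_t\mid A_{t-1})\le F(a_t\mid A_{t-1})$.

Summing over $t$ gives $V(A_k\cup B_k)\le 2V(A_k)-V(\emptyset)\le 2V(A_k)$. By Lemma~\ref{lem:gain} and monotonicity, no round of $\pi^o@\pi^g$ decreases $V$. Hence $V(B_k)\le V(A_k\cup B_k)\le2V(A_k)$.
\end{proof}

\begin{remark}\label{rem:example}
No larger constant holds for $\pi^g$. Take a single state, $l\ge2$, $k=l+1$, $M=[l]$, $E=\{x_1,\dots,x_l,y_1,\dots,y_l\}$ and
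\[
f^i(X)=\mathbf{1}[x_i\in X]+\frac1l\,\big|X\cap\{y_1,\dots,y_l\}\big|.
\]
Every new item adds $1/l$ to $F$. So $\pi^g$ may start with $x_1,\dots,x_l$, and it then obtains $1+1/l$. Starting with $y_1,\dots,y_l$ and adding $x_I$ obtains $2$, so the ratio tends to $1/2$. The example also shows why (\ref{eq:round}) is averaged over tasks: for $t\le l$ and $I\ne t$, we have $\delta(a_t\mid A_{t-1})=0<\delta(b_t\mid A_{t-1})$.
\end{remark}

\section{Two-phase Randomized Greedy Policy for Non-Monotone Case}
We now drop monotonicity. Add to $E$ a set of $k$ dummy items, which have constant states and are ignored by every $f^i$. This preserves adaptive submodularity and the optimal value. Replacing repeated selections of $\pi^o$ by unused dummies, we may assume that $b_1,\dots,b_k$ are distinct.

In this section $a_t$ and $A_t$ refer to the policy $\pi^r$ of \citet{tang2020}. In round $t$ it gives each item a score $\sigma_t(e)$ and draws $a_t$ uniformly from a set $U_t$ of $q_t$ items with the highest scores.
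\begin{itemize}
\item \textbf{Initialization phase} ($t\le l$): $\sigma_t(e)=F(e\mid A_{t-1})$ and $q_t=l$. These rounds are independent of $(I,\Phi)$.
\item \textbf{Execution phase} ($t>l$): $\sigma_t(e)=\delta(e\mid A_{t-1})$ and $q_t=k-l$.
\end{itemize}
The dummies always score zero, so $\sigma_t(a_t)\ge0$. Also $\Ex\,\sigma_t(a_t)=V(A_t)-V(A_{t-1})$, by independence for $t\le l$ and by Lemma~\ref{lem:gain} for $t>l$. The next two lemmas bound $V(A_k\cup B_k)$ from above and from below.

\begin{lemma}\label{lem:double}
$V(A_k\cup B_k)\le2V(A_k)$.
\end{lemma}

\begin{proof}
We first show that, for any rounds $s$ and $t$ of the same phase,
\begin{equation}\label{eq:score}
\Ex\,\delta(b_t\mid A_k)\le\Ex\,\sigma_s(b_t).
\end{equation}
Since selected items have non-negative scores, (\ref{eq:dr}) gives $\delta(e\mid A_j)\le\delta(e\mid A_{j-1})$ for all $e$ and all $j>l$. This proves (\ref{eq:score}) in the execution phase. Likewise, $F(e\mid A_j)\le F(e\mid A_{j-1})$ for all $e$ and all $j\le l$. For $e\ne a_j$ this is (\ref{eq:dr}) averaged over $(I,\Phi)$, and for $e=a_j$ it says $0\le\sigma_j(a_j)$. If $s,t\le l$, then $b_t$ is constant and $A_l$ is independent of $(I,\Phi)$, so
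\[
\Ex\,\delta(b_t\mid A_k)\le\Ex\,\delta(b_t\mid A_l)=\Ex\,F(b_t\mid A_l)\le\Ex\,F(b_t\mid A_{s-1})=\Ex\,\sigma_s(b_t).
\]

Now let $P$ be the set of rounds of one phase, and let $s\in P$. The $b_t$ are distinct and $U_s$ holds the $|P|$ highest-scoring items, so (\ref{eq:score}) gives
\[
\sum_{t\in P}\Ex\,\delta(b_t\mid A_k)\le\Ex\sum_{e\in U_s}\sigma_s(e)=|P|\,\big(V(A_s)-V(A_{s-1})\big).
\]
Averaging over $s\in P$ and adding the two phases yields the last inequality in
\[
V(A_k\cup B_k)-V(A_k)=\sum_{t=1}^k\Ex\,\delta(b_t\mid A_k\cup B_{t-1})\le\sum_{t=1}^k\Ex\,\delta(b_t\mid A_k)\le V(A_k)-V(\emptyset).
\]
The equality is Lemma~\ref{lem:gain}. The first inequality is (\ref{eq:dr}), which applies because $b_t\notin B_{t-1}$. Since $V(\emptyset)\ge0$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:loss}
For every $t\in[k]$, $V(B_k\cup A_t)\ge(1-1/q_t)\,V(B_k\cup A_{t-1})$.
\end{lemma}

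\begin{proof}
Put $X=B_k\cup A_{t-1}$ and $q=q_t$. List $U_t$ as $u_1,\dots,u_q$ in a fixed order of the items. Then
\begin{align*}
V(X+a_t)-V(X)=\frac1q\sum_{j=1}^q\Ex\,\delta(u_j\mid X)
&\ge\frac1q\sum_{j=1}^q\Ex\,\delta\big(u_j\mid X\cup\{u_1,\dots,u_{j-1}\}\big)\\
&=\frac{V(X\cup U_t)-V(X)}{q}\ge-\frac{V(X)}{q}.
\end{align*}
The first equality uses Lemma~\ref{lem:gain} and the fact that $a_t$ is uniform on $U_t$ given $(I,\Phi,X,U_t)$. The second uses Lemma~\ref{lem:gain} for the policy that runs $\pi^o$, then $t-1$ rounds of $\pi^r$, and then selects $u_1,\dots,u_q$. The inequalities follow from (\ref{eq:dr}) and from $V\ge0$.
\end{proof}

\begin{theorem}\label{thm:nonmono}
If every $f^i$ is adaptive submodular, then
\[
f_{avg}(\pi^r)\ge\frac12\Big(1-\frac1l\Big)^{l}\Big(1-\frac1{k-l}\Big)^{k-l}f_{avg}(\pi^o).
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:double} and~\ref{lem:loss}, $2V(A_k)\ge V(A_k\cup B_k)\ge V(B_k)\prod_{t=1}^k(1-1/q_t)$.
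\end{proof}

For $q\ge2$, Bernoulli's inequality gives $(1-1/q)^{q/2}\ge1/2$. This yields the following bound.

\begin{corollary}
If $l\ge2$ and $k-l\ge2$, then $f_{avg}(\pi^r)\ge\frac1{32}f_{avg}(\pi^o)$.
\end{corollary}

For $l=1$ or $k-l=1$, \citet{tang2020} give supplementary results for different policies, which we do not revisit.

\section{Conclusion}
The $1/2$ guarantee for adaptive submodular meta-learning follows from the classical greedy charging argument, applied once to all $k$ rounds with a random task. The two phases enter only in checking that the greedy item is, in expectation, at least as good as the optimal item of the same round. Averaging this comparison within each phase, and bounding the loss caused by each random selection, gives the non-monotone guarantee.

\end{document}
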